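\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\J}{\mathcal J}
\newcommand{\Ent}{\mathcal E}
\newcommand{\st}{\le_{\rm st}}
\newcommand{\bl}{\boldsymbol\lambda}

\begin{document}

\title{Converse Theorems for Risk-Constrained\\ Linear Quadratic Regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two risk criteria are known to keep the optimal linear quadratic regulator affine: the predictive variance under arbitrary noise, and the exponential criterion under Gaussian noise. In this paper, we prove converses to both facts. We constrain the long-run average of an arbitrary nonnegative functional of the conditional law of the next state penalty. Affine policies are optimal for all plants and noise laws if and only if the functional is a combination of a constant, the mean and the variance. For any other functional, no finite feature vector gives an exact critic, even for scalar plants. Under Gaussian noise of a given scale, a monotone, cash-additive functional preserves affine optimality if and only if it is a mixture of exponential criteria, up to a constant. This follows from L\"owner's theorem on operator monotone functions. If the functional is also convex and is not the mean, a single non-Gaussian noise channel destroys the property.
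\end{abstract}

\begin{IEEEkeywords}
Risk-constrained LQR, actor--critic algorithm, risk measures, affine policies, operator monotone functions.
\end{IEEEkeywords}

\section{Introduction}

The theory of reinforcement learning for the \emph{linear quadratic regulator} (LQR) rests on two structural facts: the optimal policy is affine, and its action-value function is quadratic. An actor and a critic with finitely many parameters therefore make no approximation error, and convergence to a global optimum can be proved~\cite{fazel,yang}.

This structure is hard to keep once risk is taken into account. The exponential criterion keeps it under Gaussian noise~\cite{jacobson,whittle}, but becomes infinite when the noise is large or heavy-tailed. Conditional value-at-risk (CVaR) and nested coherent risk measures are treated through bounds and approximations~\cite{chapman,sopasakis}. The \emph{risk-constrained LQR} (RC-LQR) of Tsiamis \emph{et al.}~\cite{tsiamis} bounds the predictive variance of the state penalty, and has an affine solution whenever the noise has four moments~\cite{zhao21}. On this basis, Zhao \emph{et al.}~\cite{zhao23} developed policy gradient methods, and Li and Malikopoulos~\cite{li} proposed an actor--critic algorithm with an affine actor and a quadratic critic. Related formulations keep the variance and change the quadratic cost to which it is applied~\cite{talebi,wei}. The variance, however, is not monotone: it can rate a cost as riskier than another that is always larger. One would like to know whether a better risk criterion can be learned with the same architecture.

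Existing classifications of risk criteria do not settle this question, because they start from other axioms. Time consistency singles out the exponential criterion~\cite{kupper}, and so does exact dynamic programming in all finite Markov decision processes~\cite{marthe}; see~\cite{rowland} for policy evaluation. Monotonicity together with additivity over independent sums gives mixtures of exponential criteria~\cite{mu}. Convex law-invariant functionals that are linear in one risky direction tend to collapse to the mean~\cite{bellini}. In the RC-LQR, dynamic programming applies to every risk functional, and additivity is not assumed. Within control, the closest work is~\cite{sopasakis}, which studies what remains of the quadratic structure under coherent risk. We are not aware of an earlier classification of the criteria that preserve it.

In this paper, we give such a classification. Our contributions are the following.
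\textbf{(1)} The mean and the predictive variance span the \emph{only} risk constraints that preserve affine optimality for every noise law (Theorem~\ref{thm:var}). No monotonicity, convexity or smoothness is assumed. For any other constraint there is a scalar noise for which a critic with $d$ features is exact on at most $d+1$ plants of a one-parameter family (Theorem~\ref{thm:critic}). These are converses to~\cite{tsiamis,zhao21} and to the critic representation in~\cite{li}.
\textbf{(2)} Under Gaussian noise, mixtures of exponential criteria are the only monotone, cash-additive choices (Theorem~\ref{thm:gauss}). For every convex choice other than the mean, any further noise channel must itself be Gaussian (Theorem~\ref{thm:noise}). These are converses to~\cite{jacobson,whittle}.
\textbf{(3)} For every monotone, cash-additive functional other than the mean, there is a strictly feasible three-state problem on which every affine actor violates the constraint, however its gains are learned (Theorem~\ref{thm:infeasible}).

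Section~II collects the results that we cite, and Section~III states the problem. Section~IV shows that affine optimality and exactness of the critic both force one function to be quadratic. Section~V contains the classification theorems, Section~VI constructs the three-state example, and Section~VII concludes.

\textbf{Notation:}
We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\preceq$ for the semidefinite order. A function is \emph{quadratic} if it is a polynomial of degree at most two. A \emph{cost} is a nonnegative random variable on an atomless probability space. We write $Z\st Z'$ if $\Prob(Z>z)\le\Prob(Z'>z)$ for all $z$; this order is preserved by adding an independent variable to both sides. A random variable is \emph{empirical} if it takes finitely many values, each with rational probability. The variables $g,g_1,g_2,\dots$ are independent and standard normal. The exponential criterion is $\Ent_\theta(Z):=\theta^{-1}\log\E e^{\theta Z}$, with $\Ent_0(Z):=\E Z$ and $\Ent_{-\infty}(Z):=\operatorname{ess\,inf}Z$. It is additive over independent sums.

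\section{Preliminaries}

This section states three known results. The first is Fr\'echet's theorem~\cite[Ch.~15]{kuczma}. Let $\Delta_sH(y):=H(y+s)-H(y)$.

\begin{lemma}\label{lem:frechet}
If $H:\R\to\R$ is measurable and, for some $k$, $\Delta_s^kH\equiv0$ for all $s\in\R$, then $H$ is a polynomial.
\end{lemma}

A function $\varphi$ on $(0,\Lambda)$ is \emph{operator monotone} if $0\prec M\preceq M'\prec\Lambda I$ implies $\varphi(M)\preceq\varphi(M')$ in every dimension. Operator convexity is defined likewise. Real symmetric matrices suffice, since Hermitian matrices embed in real symmetric ones of twice the size.

\begin{lemma}\label{lem:lowner}
Let $\varphi:(0,\Lambda)\to[0,\infty)$.
\begin{enumerate}
\item If $\varphi$ is operator monotone, there is a unique positive measure $\pi$ on $(-\infty,1/(2\Lambda)]$ such that
\[
\varphi(\lambda)=\varphi(0+)+\int\frac{\lambda}{1-2\theta\lambda}\,\pi(d\theta).
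\]
\item If $\varphi$ is operator convex and $\varphi(0+)=0$, then $\varphi(\lambda)/\lambda$ is operator monotone.
\end{enumerate}
\end{lemma}

Both parts can be found in~\cite[Ch.~V]{bhatia}. The first is L\"owner's theorem on the half-line after the substitution $t=\lambda/(1-\lambda/\Lambda)$. Uniqueness is that of the Stieltjes transform.

A \emph{risk functional} $\varrho$ assigns to each cost a number in $[0,\infty]$ that depends only on its law. It is \emph{monetary} if $\varrho(0)=0$, if it is cash-additive, i.e., $\varrho(Z+c)=\varrho(Z)+c$ for constants $c\ge0$, and if it is monotone, i.e., $Z\st Z'$ implies $\varrho(Z)\le\varrho(Z')$. Value-at-risk, CVaR, expectiles and $\Ent_\theta$ are monetary. A monetary functional satisfies $|\varrho(Z)-\varrho(Z')|\le\|Z-Z'\|_\infty$ on bounded costs. Convexity of $\varrho$ refers to convex combinations of random variables. The next result follows from~\cite[Ch.~4]{follmer} and~\cite{jouini}.

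\begin{lemma}\label{lem:cx}
Let $\varrho$ be monetary and convex, and let $Z,Z'$ be bounded costs with $\E\phi(Z)\le\E\phi(Z')$ for all convex $\phi$. Then $\varrho(Z)\le\varrho(Z')$. In particular, $\varrho(Z)\ge\E Z$.
\end{lemma}

\section{Problem Formulation}

We study the fully observed system
\begin{equation}\label{sys}
x_{t+1}=y_t+w_t,\qquad y_t:=Ax_t+Bu_t,
\end{equation}
with $x_t\in\R^n$, $u_t\in\R^m$ and a fixed $x_0$. The $w_t$ are independent copies of a vector $w$ with mean $\bar w$ and finite covariance $W$. Policies are causal and may be randomized. Let $\mathcal F_t:=\sigma\{x_s,u_s:s\le t\}$. A risk functional $\varrho$, applied to the law of $x_{t+1}^\top Qx_{t+1}$ given $\mathcal F_t$, takes the value $f(y_t)$, where
\begin{equation}\label{profile}
f(y):=\varrho\big((y+w)^\top Q(y+w)\big).
\end{equation}
We call $f$ the \emph{risk profile} of the pair $(Q,w)$. The RC-LQR problem for $\varrho$ is
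\begin{equation}\label{problem}
\begin{aligned}
\min_u~&\J(u):=\limsup_{T\to\infty}\frac1T\,\E\sum_{t=0}^{T-1}\big(x_t^\top Qx_t+u_t^\top Ru_t\big)\\
{\rm s.t.}~&\J_c(u):=\limsup_{T\to\infty}\frac1T\,\E\sum_{t=0}^{T-1}f(y_t)\le\iota.
\end{aligned}
\end{equation}
The choice $\varrho={\rm Var}$ gives the problem of~\cite{zhao21,zhao23,li}.

\begin{assumption}\label{ass:plant}
The pair $(A,B)$ is stabilizable, $R\succ0$, and some policy satisfies $\J(u)<\infty$ and $\J_c(u)<\iota$.
\end{assumption}

\begin{assumption}\label{ass:pair}
We have $Q\succ0$ and $W\succ0$, and $f$ is finite and continuous. Either $w$ is bounded, or $\E\|w\|^p<\infty$ and $f(y)=O(1+\|y\|^p)$ for some $p\ge2$.
\end{assumption}

An affine policy $u_t=-Kx_t+b$ is denoted by $X=[K,b]$. It is stabilizing if $F:=A-BK$ is Schur stable. In that case its stationary law $\nu_X$ is the law of $\bar x_X+\sum_{j\ge0}F^j(w_j-\bar w)$, where $\bar x_X$ is the stationary mean. The covariance of $\nu_X$ dominates $W$.

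We say that $\varrho$ is \emph{LQ-preserving at} $(Q,w)$ if Assumption~\ref{ass:pair} holds and, for all $(A,B,R,\iota)$ satisfying Assumption~\ref{ass:plant}, some stabilizing affine policy solves~\eqref{problem}.

\begin{remark}
The definition ranges over all plants because a model-free method fixes its policy class without knowing $(A,B)$. Particular plants may have affine solutions for functionals that are not LQ-preserving.
\end{remark}

\section{Affine Actors and Exact Critics}

In this section, the pair $(Q,w)$ is fixed and satisfies Assumption~\ref{ass:pair}. We show that the structure needed by the actor, and the structure needed by the critic, each force the risk profile to be quadratic.

\subsection{Supporting Results}

\begin{lemma}\label{lem:quad}
Let $D$ be an open ball or $\R^n$, let $\ell$ be an affine map, and let $L\ge0$. If
\[
f(y')\ge f(y)+\ell(y)^\top(y'-y)-L\|y'-y\|^2
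\]
for all $y,y'\in D$, then $f$ is quadratic on $D$.
\end{lemma}

\emph{Proof:}
Exchanging $y$ and $y'$ gives $f(y')-f(y)-\ell(y)^\top(y'-y)=O(\|y'-y\|^2)$. Thus $\nabla f=\ell$ on $D$, and the claim follows by integration along segments.
$\hfill\square$

The next lemma derives such an inequality from the optimality of an affine policy. It does not require $f$ to be convex.

\begin{lemma}\label{lem:perturb}
Let $\varrho$ be LQ-preserving at $(Q,w)$, and let $A=aI$, $B=I$, $R=rI$, with $|a|<1$ and $r>0$. There are a stabilizing $X=[K,b]$ with $\J(X)\le\J(0)+1$, an affine map $\ell$ and a constant $L$ such that
\begin{equation}\label{support}
f(y_X(x)+v)\ge f(y_X(x))+\ell(x)^\top v-L\|v\|^2
\end{equation}
for all $x\in{\rm supp}\,\nu_X$ and $v\in\R^n$. Here $y_X(x):=(aI-K)x+b$, and $\J(0)$ is the cost of the zero input.
\end{lemma}

\emph{Proof:}
Let $X$ be any stabilizing affine policy, with trajectory $(x_t,u_t,y_t)$, and let $h:\R^n\to\R^n$ be bounded and continuous. Replace $u_t$ by $u_t+h(x_t)$ and $u_{t+1}$ by $u_{t+1}-ah(x_t)$. This shifts $y_t$ and $x_{t+1}$ by $h(x_t)$, and leaves $y_{t+1}$ and the later trajectory unchanged. Given $x_t=x$ and $h(x)=v$, the expected total cost and risk change by
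\begin{align*}
d_0(x,v)&:=\ell_X(x)^\top v+v^\top\big(Q+r(1+a^2)I\big)v,\\
d_1(x,v)&:=f(y_X(x)+v)-f(y_X(x)),
\end{align*}
where $\ell_X(x):=2\E[ru_t+Qx_{t+1}-aru_{t+1}\mid x_t=x]$ is affine. Put $D_i(h):=\int d_i(x,h(x))\,\nu_X(dx)$. The series defining $\nu_X$ converges in $L^p$, or boundedly when $w$ is bounded. Hence $\E\,d_i(x_t,h(x_t))\to D_i(h)$, and the averages in~\eqref{problem} converge under $X$.

Let $\mathcal C_X\subset\R^2$ be the convex hull of all points $(D_0(h),D_1(h))$. It contains the origin. Perturbations made at different even times do not interact, so we may use finitely many maps $h$ on disjoint sets of even times with prescribed densities. Thus, for each $d\in\mathcal C_X$, some policy attains
\begin{equation}\label{attain}
(\J,\J_c)=(\J(X),\J_c(X))+d/2.
\end{equation}

Suppose that $\mu_0D_0(h)+\mu_1D_1(h)\ge0$ for all $h$. Then
\begin{equation}\label{local}
\mu_0d_0(x,v)+\mu_1d_1(x,v)\ge0
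\end{equation}
for all $x\in{\rm supp}\,\nu_X$ and all $v$. Otherwise, for some $v$, the left side is negative on an open ball $U$ with $\nu_X(U)>0$. Taking $h=v\chi_j$, with continuous $0\le\chi_j\uparrow1_U$, then gives a contradiction by dominated convergence. If $\mu_1>0$, then \eqref{local} implies~\eqref{support}. It remains to find $X$ and such multipliers.

Let $X^0$ be the unconstrained LQR policy, so that $\J(X^0)\le\J(0)$. Since $W\succ0$, it is the only stabilizing affine minimizer of $\J$. If $D_1(h)\ge0$ for all $h$ at $X^0$, take $X=X^0$ and $(\mu_0,\mu_1)=(0,1)$.

Otherwise, \eqref{attain} gives a policy $u'$ with $\J(u')\le\J(X^0)+1$ and $\J_c(u')<\J_c(X^0)$. Choose $\iota$ strictly between these two risks, and let $X$ be a stabilizing affine solution of~\eqref{problem}. Then $\J(X)\le\J(0)+1$ and $X\ne X^0$. By~\eqref{attain}, $\mathcal C_X$ does not meet the open negative quadrant. Separation gives a nonzero pair $\mu_0,\mu_1\ge0$ for which~\eqref{local} holds.

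Assume that $\mu_1=0$. Then $\ell_X$ vanishes on ${\rm supp}\,\nu_X$, which lies in no hyperplane, so $\ell_X\equiv0$. Run $X^0$ with the same noise and put $h_t:=y_t^0-y_t$. Then $x_{t+1}^0-x_{t+1}=h_t$ and $u_t^0-u_t=h_t-ah_{t-1}$. Convexity of the stage cost and a shift of the summation index give
\[
\J(X^0)-\J(X)\ge\lim_{T\to\infty}\frac1T\sum_{t<T}\E\big[\ell_X(x_t)^\top h_t\big]=0.
\]
Hence $X=X^0$, a contradiction.
$\hfill\square$

\subsection{Reduction to the Risk Profile}

\begin{theorem}\label{thm:actor}
Under Assumption~\ref{ass:pair}, the following are equivalent.
\begin{enumerate}
\item $\varrho$ is LQ-preserving at $(Q,w)$.
\item The one-stage problem $\min_u\{\|u\|^2+f(x+u)\}$ has a minimizer that is an affine function of $x\in\R^n$.
\item The risk profile $f$ is quadratic.
\end{enumerate}
\end{theorem}

\emph{Proof:}
1) $\Rightarrow$ 3). We choose plants for which ${\rm supp}\,\nu_X$ contains a large ball, even if $w$ is discrete. The vector $w-\bar w$ is centered and $W\succ0$. By compactness of the unit sphere, there are a finite subset $S$ of its support and $\epsilon>0$ with $\max_{s\in S}s^\top z\ge\epsilon\|z\|$ for all $z$. Let $c:=\max_{s\in S}\|s\|$. Whenever $\|z\|\le\tau$, some $s\in S$ satisfies
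\[
\|z-s\|^2\le\max\{c^2,\tau^2-2\epsilon\tau+c^2\}=:\kappa^2\tau^2.
\]
Fix $\tau$ so large that $\kappa<1$, and fix $a\in(-1,-\kappa)$.

Apply Lemma~\ref{lem:perturb} and let $r\to\infty$. In stationarity,
\[
{\rm tr}(KWK^\top)+\|\E u\|^2\le\E\|u\|^2\le(\J(0)+1)/r\to0,
\]
and $\bar x_X=(\E u+\bar w)/(1-a)$. For large $r$, therefore, $F=aI-K$ satisfies $\|F^{-1}\|\le1/\kappa$, and $\|\bar x_X\|\le\|\bar w\|+1$.

Every $z$ with $\|z\|\le\tau$ can now be written as $s_0+Fz'$, with $s_0\in S$ and $\|z'\|\le\tau$. Iterating gives $z=\sum_jF^js_j$, so $\bar x_X+z\in{\rm supp}\,\nu_X$. The affine bijection $y_X$ maps these points onto a set containing the ball of radius $\kappa\tau$ about $\bar x_X-\bar w$. By~\eqref{support} and Lemma~\ref{lem:quad}, $f$ is quadratic on that ball. As $\tau\to\infty$, the radius diverges and the center stays bounded. Hence $f$ is quadratic on $\R^n$.

3) $\Rightarrow$ 1). This is the duality argument of~\cite{tsiamis,zhao21}. A nonnegative quadratic is convex. For $\mu\ge0$, the stage cost $x^\top Qx+u^\top Ru+\mu f(Ax+Bu)$ is thus a strictly convex quadratic. Standard LQ theory~\cite{bertsekas} gives a stabilizing affine $X^\mu$, continuous in $\mu$, that minimizes $\J+\mu\J_c$ over all policies. If $\J_c(X^0)\le\iota$, then $X^0$ solves~\eqref{problem}. Otherwise, let $u$ be the policy in Assumption~\ref{ass:plant}. For large $\mu$ we have $\J_c(X^\mu)\le\J_c(u)+\J(u)/\mu<\iota$. So $\J_c(X^\mu)=\iota$ for some $\mu$, and this $X^\mu$ solves~\eqref{problem}.

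2) $\Leftrightarrow$ 3). Let $u(x)$ be an affine minimizer and $y(x):=x+u(x)$. For all $x$ and $v$,
\[
f(y(x)+v)\ge f(y(x))-2u(x)^\top v-\|v\|^2.
\]
If $y$ were constant along a direction $e\ne0$, then $x=se$, $v=e$ and $s\to\infty$ would contradict the finiteness of $f$. So $y$ is an affine bijection, and Lemma~\ref{lem:quad} applies. The converse is immediate.
$\hfill\square$

\begin{remark}
For cash-additive $\varrho$, statement 2) is the horizon-one case of minimizing the risk of the total cost, and also of minimizing a nested risk. The necessary conditions in Section~V therefore apply to those formulations as well.
\end{remark}

We turn to the critic. One might hope that richer features than those of~\cite{li} would accommodate other constraints. Take $n=m=1$, $B=R=1$ and $A=a>0$, and fix a multiplier $\mu>0$. An \emph{optimal action-value function} is a Borel function $\mathcal Q_a:\R^2\to\R$ such that $V_a:=\inf_u\mathcal Q_a(\cdot,u)$ is finite and, for some constant $L_a$,
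\begin{equation}\label{bellman}
\begin{aligned}
\mathcal Q_a(x,u)&=Qx^2+u^2+H_a(ax+u),\\
H_a(y)&=\mu f(y)-L_a+\E V_a(y+w).
\end{aligned}
\end{equation}
If $f$ is quadratic, the five features $x^2,xu,u^2,x,u$ represent such a function, up to a constant, for every $a$.

\begin{theorem}\label{thm:critic}
Suppose that $f$ is not quadratic, and let $\psi:\R^2\to\R^d$ be any feature map, possibly depending on $\varrho$, $w$ and $\mu$. There are at most $d+1$ values of $a>0$ for which an optimal action-value function has the form $\psi^\top\vartheta+\varsigma$, with $\vartheta\in\R^d$ and $\varsigma\in\R$.
\end{theorem}

\emph{Proof:}
We first show that $H_a$ can be a polynomial for at most one $a>0$. Suppose it is one. Put $G(y):=H_a(y)+y^2$ and $G^*(z):=\sup_y\{zy-G(y)\}$. Then
\[
V_a(x)=(Q+a^2)x^2-G^*(2ax).
\]
As $V_a$ is finite, $G$ has even degree $k\ge2$ and a positive leading coefficient. If $k=2$, then $H_a$ and $V_a$ are quadratic, and so is $f$ by~\eqref{bellman}. Hence $k\ge4$. Then $G^*(z)\sim c|z|^{k'}$ as $|z|\to\infty$, where $k':=k/(k-1)\in(1,2)$, and $c>0$ depends only on the leading term of $G$. By~\eqref{bellman} and dominated convergence,
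\[
\mu f(y)=P_a(y)+(c+o(1))|2ay|^{k'},
\]
where $P_a$ is a polynomial with the same leading term as $G$. In particular, $\mu f$ determines $k$ and $c$. For two different values $a,a'$, the polynomial $P_a-P_{a'}$ would be asymptotic to a nonzero multiple of $|y|^{k'}$, which is impossible.

Next, suppose that $\mathcal Q_{a_0},\dots,\mathcal Q_{a_d}$ have the stated form, where the $a_j$ are distinct and no $H_{a_j}$ is a polynomial. Their parameter vectors are linearly dependent. So $\sum_jc_jH_{a_j}(a_jx+u)$ is quadratic in $(x,u)$ for some coefficients with, say, $c_0\ne0$. We use the classical differencing argument for ridge functions~\cite{pinkus}. For $j\ge1$, the difference in $(x,u)$ with step $s(1,-a_j)/(a_0-a_j)$ annihilates the $j$th term and acts on $H_{a_0}$ as $\Delta_s$. Three more differences with step $(0,s)$ annihilate the quadratic. Thus $\Delta_s^{d+3}H_{a_0}\equiv0$ for all $s$, contradicting Lemma~\ref{lem:frechet}.
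$\hfill\square$

\section{Theoretical Results}

It remains to determine which functionals have quadratic risk profiles. We treat arbitrary noise first, then Gaussian noise, and finally Gaussian noise with one additional channel.

\subsection{Arbitrary Noise}

\begin{theorem}\label{thm:var}
A risk functional $\varrho$ is LQ-preserving at $(1,w)$ for every nonconstant scalar empirical $w$ if and only if there are $c_0,c_1,c_2\ge0$ such that
\begin{equation}\label{meanvar}
\varrho(Z)=c_0+c_1\E Z+c_2{\rm Var}(Z)
\end{equation}
for every nonzero empirical cost $Z$. The functional defined by~\eqref{meanvar} is LQ-preserving, in every dimension, whenever $Q\succ0$, $W\succ0$ and $\E\|w\|^4<\infty$.
\end{theorem}

\emph{Proof:}
The variance of $(y+w)^\top Q(y+w)$ equals that of $2y^\top Qw+w^\top Qw$, which is quadratic in $y$. Both sufficiency claims then follow from Theorem~\ref{thm:actor}.

For necessity, fix $k\ge2$. For $z\in\R^k$, let $\Phi(z)$ be the risk of a cost taking the values $z_1^2,\dots,z_k^2$ with probability $1/k$ each. Then $\Phi$ is symmetric, and even in each coordinate. By Theorem~\ref{thm:actor}, $y\mapsto\Phi(z+y\mathbf1)$ is quadratic whenever $z$ is not a multiple of $\mathbf1=(1,\dots,1)$. By evenness, $\Phi$ is quadratic along every line that misses the origin and has a direction $\varepsilon\in\{-1,1\}^k$.

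These directions contain a basis of $\R^k$; use the coordinates of that basis. On the set where all coordinates are nonzero, Lagrange interpolation in one coordinate at a time shows that $\Phi$ equals a polynomial $P$. The equality extends to every $z\ne0$ by induction on the number of zero coordinates. Indeed, varying a zero coordinate of such a point traces a line that misses the origin.

Return to the standard coordinates. For every $\varepsilon\in\{-1,1\}^k$, the polynomial $(\sum_i\varepsilon_i\partial_i)^3P$ vanishes off a line, and hence everywhere. That is,
\[
\sum_i\varepsilon_i\Big(\partial_i^3+3\sum_{j\ne i}\partial_i\partial_j^2\Big)P+6\!\sum_{i<j<l}\!\varepsilon_i\varepsilon_j\varepsilon_l\,\partial_i\partial_j\partial_lP=0.
\]
The functions $\varepsilon_i$ and $\varepsilon_i\varepsilon_j\varepsilon_l$ are linearly independent on $\{-1,1\}^k$. So $\partial_i\partial_j\partial_lP=0$ for distinct $i,j,l$, and
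\begin{equation}\label{pde}
\partial_i^3P+3\sum_{l\ne i}\partial_i\partial_l^2P=0.
\end{equation}
Applying $\partial_j$ with $j\ne i$ gives $\partial_i^3\partial_jP=-3\partial_i\partial_j^3P$. The same identity holds with $i$ and $j$ exchanged, so both sides vanish. Applying $\partial_i^2$ to~\eqref{pde} now gives $\partial_i^5P=0$. Thus all fifth derivatives of $P$ vanish.

A symmetric polynomial of degree at most four that is even in each coordinate has the form
\[
P=c_0+c_1\E Z+c_2\E Z^2+c_3(\E Z)^2,
\]
where $Z$ is the cost associated with $z$. Since $P(y\mathbf1)$ is quadratic, $c_3=-c_2$. This proves~\eqref{meanvar} for each $k$. The coefficients for $k$ and $k'$ agree, because both families of laws lie in the family for $kk'$. Finally, $\varrho\ge0$ gives $c_0,c_1\ge0$ on constant costs, and $c_2\ge0$ by scaling.
$\hfill\square$

If $\varrho$ is continuous on the costs in $L^q$ for some $q\in[2,\infty)$, then \eqref{meanvar} extends to all of them by density. For monetary functionals, even the variance is excluded.

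\begin{corollary}\label{cor:mean}
Let $\varrho$ be monetary and differ from the mean on some bounded cost. Then $y\mapsto\varrho((y+v)^2)$ is not quadratic for some nonconstant scalar empirical $v$.
\end{corollary}

\emph{Proof:}
Otherwise, Theorems~\ref{thm:actor} and~\ref{thm:var} give~\eqref{meanvar}. Constant costs give $c_0=0$ and $c_1=1$, and $\varrho(Z)\le\|Z\|_\infty$ gives $c_2=0$. Discretizing the quantile function places any bounded cost, in the order $\st$, between two empirical costs with arbitrarily close means. Hence $\varrho=\E$ on bounded costs.
$\hfill\square$

\subsection{Gaussian Noise}

For Gaussian $w$, call $\Lambda:=\lambda_{\max}(QW)$ the \emph{scale} of $(Q,w)$. After an affine change of $y$, the cost in~\eqref{profile} has the law of $\|y+w_{\bl}\|^2$, where
\[
w_{\bl}:=(\sqrt{\lambda_i}\,g_i)_{i=1}^n,\qquad 0<\lambda_i\le\lambda_1=\Lambda.
\]
We call it a \emph{Gaussian cost of scale} $\Lambda$. The dimension $n$ is arbitrary.

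Let $C_\lambda$ have the law of $\lambda g^2$. Let $N_\lambda(s)$ be compound Poisson with L\'evy density $sp_\lambda$, where $p_\lambda(z):=e^{-z/(2\lambda)}/(4\lambda^2)$ for $z>0$. Thus $N_\lambda(s)$ is a sum of exponential variables of mean $2\lambda$, whose number is Poisson with mean $s/(2\lambda)$. Such variables are always taken independent of the other terms in a sum. With $e_\lambda(\theta):=(1-2\theta\lambda)^{-1}$ and $2\theta\lambda<1$, direct computation gives
\begin{equation}\label{cgf}
\Ent_\theta(N_\lambda(s))=se_\lambda(\theta),\qquad\Ent_\theta(C_\lambda)=\int_0^\lambda e_\tau(\theta)\,d\tau.
\end{equation}
Comparing moment generating functions shows that $\|y+w_{\bl}\|^2$ has the law of
\[
Z(\bl,s):=\sum_i\big(C_{\lambda_i}+N_{\lambda_i}(s_i)\big),\qquad s_i:=y_i^2.
\]

\begin{lemma}\label{lem:gauss}
Let $\varrho$ be monetary, with a quadratic risk profile at every Gaussian pair of scale $\Lambda$. There are $\beta:(0,\Lambda]\to[0,\infty)$ and a positive measure $\pi$ on $(-\infty,1/(2\Lambda)]$ of mass at most one such that
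\begin{align}
\varrho(Z(\bl,s))&=\varrho(Z(\bl,0))+\sum\nolimits_i\beta(\lambda_i)s_i,\label{slopes}\\
\beta(\lambda)&=\int e_\lambda\,d\pi\qquad(0<\lambda<\Lambda).\label{beta}
\end{align}
For every Gaussian cost $Z$ of scale less than $\Lambda$,
\begin{equation}\label{anchor}
\varrho(C_\Lambda+Z)=\varrho(C_\Lambda)+\int\Ent_\theta(Z)\,\pi(d\theta).
\end{equation}
If $\varrho$ is convex, then $\pi$ is a probability measure on $[0,1/(2\Lambda)]$.
\end{lemma}

\emph{Proof:}
\emph{Step 1: each slope depends only on its own eigenvalue.} The profile is even in each $y_i$, so $\varrho(Z(\bl,s))=\alpha(\bl)+\sum_i\beta_i(\bl)s_i$ with $\beta_i\ge0$. For $\lambda\le\Lambda$ and $\epsilon>0$, we have
\begin{equation}\label{dom}
C_\lambda\st\epsilon+N_\Lambda(\epsilon)\quad\text{if}\quad e^{-\epsilon/(2\lambda)}+e^{-\epsilon/(2\Lambda)}\le1.
\end{equation}
Indeed, for $z\ge\epsilon$,
\begin{align*}
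\Prob(C_\lambda>z)&\le e^{-z/(2\lambda)}\le\big(1-e^{-\epsilon/(2\Lambda)}\big)e^{-(z-\epsilon)/(2\Lambda)}\\
&\le\Prob(N_\Lambda(\epsilon)>z-\epsilon).
\end{align*}
Adding $N_\Lambda(\epsilon)$ to $Z(\bl,s)$ only increases $s_1$ by $\epsilon$. Under the condition in~\eqref{dom}, therefore,
\begin{equation}\label{append}
0\le\varrho(Z(\bl,s)+C_\lambda)-\varrho(Z(\bl,s))\le\epsilon(1+\beta_1(\bl)).
\end{equation}
The value $\epsilon=2\Lambda$ is always allowed, and the bound does not depend on $s$. So appending a coordinate changes none of the existing slopes. Define $\beta(\lambda):=\beta_2(\Lambda,\lambda)$. Deleting coordinates gives $\beta_i(\bl)=\beta(\lambda_i)$ for $i\ge2$. Also $\beta_1(\bl)=\beta_1(\Lambda)=\beta_1(\Lambda,\Lambda)=\beta(\Lambda)$, the last equality by symmetry. This proves~\eqref{slopes}.

\emph{Step 2: operator monotonicity.} Put $\varphi(\lambda):=\lambda\beta(\lambda)$, and let $\mathbf g$ be a standard normal vector of any dimension. For $0\prec M\prec\Lambda I$, diagonalizing $M$ and using~\eqref{slopes} gives
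\begin{equation}\label{matrix}
\varrho\big(C_\Lambda+(\xi+\mathbf g)^\top M(\xi+\mathbf g)\big)=c(M)+\xi^\top\varphi(M)\xi,
\end{equation}
where $c(M)$ does not depend on the vector $\xi$. The cost on the left increases pointwise with $M$. Letting $\|\xi\|\to\infty$ along rays shows that $\varphi$ is operator monotone on $(0,\Lambda)$. In the same way, the scalar inequality
\[
\lambda(\xi+g)^2\le\Lambda g^2+\lambda\xi^2/(1-\lambda/\Lambda)
\]
gives $\beta(\lambda)\le(1-\lambda/\Lambda)^{-1}$. So $\varphi(0+)=0$, and Lemma~\ref{lem:lowner} yields~\eqref{beta}. By Fatou's lemma as $\lambda\downarrow0$, the mass of $\pi$ is at most one.

\emph{Step 3: the constant term.} Fix all eigenvalues except one of index $i\ge2$, and regard $\alpha$ as a function of that eigenvalue $\lambda$. By~\eqref{cgf}, $C_{\lambda+\delta}$ is the sum of $C_\lambda$ and an independent compound Poisson variable with L\'evy density $\int_\lambda^{\lambda+\delta}p_\tau\,d\tau$. On a compact subinterval of $(0,\Lambda)$, we have $|\partial_\tau p_\tau|\le Lp_\Lambda$ for some $L$. There, this density differs from $\delta p_\lambda$ by at most $L\delta^2p_\Lambda$. A larger L\'evy density gives a stochastically larger sum, so
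\begin{align*}
C_{\lambda+\delta}&\st C_\lambda+N_\lambda(\delta)+N_\Lambda(L\delta^2),\\
C_\lambda+N_\lambda(\delta)&\st C_{\lambda+\delta}+N_\Lambda(L\delta^2).
\end{align*}
Add the other coordinates and apply~\eqref{slopes} to get
\[
|\alpha(\lambda+\delta)-\alpha(\lambda)-\delta\beta(\lambda)|\le L\beta(\Lambda)\delta^2.
\]
Hence $\alpha'=\beta$ on $(0,\Lambda)$. As $\lambda\downarrow0$, we may let $\epsilon\downarrow0$ in~\eqref{append}, so $\alpha$ tends to its value with that coordinate deleted. By induction,
\begin{equation}\label{alpha}
\alpha(\bl)=\varrho(C_\Lambda)+\sum_{i\ge2}\int_0^{\lambda_i}\beta(\tau)\,d\tau
\end{equation}
whenever $\lambda_2,\dots,\lambda_n<\Lambda$. Together with \eqref{cgf}--\eqref{beta} and Tonelli's theorem, this gives~\eqref{anchor}.

\emph{Step 4: the convex case.} The left side of~\eqref{matrix} is now convex in $M$, so $\varphi$ is operator convex. By Lemma~\ref{lem:lowner}, $\beta$ is operator monotone; let $\pi'$ be its representing measure. On the other hand, \eqref{beta} reads
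\[
\beta(\lambda)=\beta(0+)+\int\frac{\lambda}{1-2\theta\lambda}\,2\theta\,\pi(d\theta).
\]
Uniqueness gives $\pi'+2\theta^-\pi=2\theta^+\pi$, so $\pi$ vanishes on $(-\infty,0)$. Finally, the two costs $C_\Lambda+(y\pm\sqrt\lambda g)^2$ have the same law, and their average is at least $y^2$. Convexity gives $\beta\ge1$ on $(0,\Lambda)$, so the mass $\beta(0+)$ of $\pi$ is one.
$\hfill\square$

\begin{theorem}\label{thm:gauss}
Let $\varrho$ be monetary and $\Lambda>0$. Suppose that, for each $n$ and $y$, $\varrho(\|y+w_{\bl}\|^2)$ is continuous in $\lambda_2,\dots,\lambda_n\in(0,\Lambda]$. Then $\varrho$ is LQ-preserving at every Gaussian pair of scale $\Lambda$ if and only if
\begin{equation}\label{mixture}
\varrho(Z)=c+\int\Ent_\theta(Z)\,\pi(d\theta)
\end{equation}
for all Gaussian costs of scale $\Lambda$, for some constant $c$ and some positive measure $\pi$ on $(-\infty,1/(2\Lambda))$ of mass at most one with $\int e_\Lambda\,d\pi<\infty$. If $\varrho$ is also convex, then $\pi$ is a probability measure on $[0,1/(2\Lambda))$.
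\end{theorem}

\emph{Proof:}
By~\eqref{cgf}, the formula~\eqref{mixture} gives finite quadratic profiles, so Theorem~\ref{thm:actor} proves sufficiency. Conversely, Theorem~\ref{thm:actor} allows us to apply Lemma~\ref{lem:gauss}. By the continuity hypothesis, \eqref{alpha} extends to $\lambda_i=\Lambda$, and $\beta(\lambda)\to\beta(\Lambda)$ as $\lambda\uparrow\Lambda$. Use monotone convergence on $\theta>0$ and dominated convergence on $\theta\le0$ in~\eqref{beta}. This gives $\int e_\Lambda\,d\pi=\beta(\Lambda)<\infty$, so $\pi$ has no atom at $1/(2\Lambda)$. Now \eqref{cgf}--\eqref{beta} and \eqref{alpha} give~\eqref{mixture} with $c=\varrho(C_\Lambda)-\int_0^\Lambda\beta(\tau)\,d\tau$.
$\hfill\square$

\begin{remark}
Mixtures of exponential criteria also appear in~\cite{mu}, where additivity over independent sums is an axiom. Here the representation is derived from the form of the optimal controller. The matrix of the resulting profile is $\int(Q^{-1}-2\theta W)^{-1}\pi(d\theta)$. The weight $Q+4\mu QWQ$ of~\cite{tsiamis,li} is the first-order expansion of this integrand in $\theta=2\mu$.

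Both $c$ and $\pi$ may depend on the scale. For example, let $\Lambda(Z):=\inf\{\lambda>0:\E e^{Z/(2\lambda)}<\infty\}$. The monetary functional $\Lambda(Z)+\Ent_{\Lambda(Z)}(Z)$ has $c=\Lambda$ and $\pi=\delta_\Lambda$ whenever $2\Lambda^2<1$.
\end{remark}

\begin{remark}
The breakdown of the exponential criterion under large noise cannot be avoided. Let $\varrho\ge\E$ be monetary and LQ-preserving at a pair $(Q,w)$, Gaussian or not. Suppose that $\varrho(s\,w^\top Qw)<\infty$ for all $s>0$. For every $\epsilon>0$,
\[
f(y)\le(1+\epsilon)y^\top Qy+\varrho\big((1+1/\epsilon)w^\top Qw\big).
\]
So $f(y)-\E[(y+w)^\top Q(y+w)]$ is a nonnegative concave quadratic, and hence a constant. The constraint then bounds only the mean state penalty.
\end{remark}

\subsection{One Non-Gaussian Channel}

We now show that the family in Theorem~\ref{thm:gauss} tolerates no other kind of noise. We need a variant of a smoothing lemma of Mu \emph{et al.}~\cite{mu}, in which the added variable is itself a Gaussian cost.

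\begin{lemma}\label{lem:catalyst}
Let $\bar\theta>0$, and let $Y,Y'$ be costs with $\Ent_\theta(Y)<\Ent_\theta(Y')<\infty$ for all $\theta\in[-\infty,\bar\theta]$. Let $\Gamma_k$ be an independent gamma variable with shape $k+1$ and rate $\bar\theta$. Then $Y+\Gamma_k\st Y'+\Gamma_k$ for all large integers $k$.
\end{lemma}

\emph{Proof:}
The function $D(t):=e^{\bar\theta t}[\Prob(Y'>t)-\Prob(Y>t)]$ is integrable on $[0,\infty)$. For $z>0$, put $s:=k/z$ and $\chi(t):=(1-st/k)_+^k$. By the form of the gamma density, $\Prob(Y'+\Gamma_k>z)-\Prob(Y+\Gamma_k>z)$ is a positive multiple of $\int_0^\infty\chi D\,dt$.

Choose $t_1$ with $\operatorname{ess\,inf}Y<t_1<t_2:=\operatorname{ess\,inf}Y'$. Then $D\ge0$ on $[0,t_2)$, and $c:=\int_0^{t_1}D\,dt>0$. The function $\chi$ is nonincreasing, and $\chi(t_2)\le e^{-s(t_2-t_1)}\chi(t_1)$. Thus
\[
\int_0^\infty\chi D\,dt\ge\chi(t_1)\big(c-e^{-s(t_2-t_1)}\|D\|_{L^1}\big)\ge0
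\]
for $s\ge s_0$, where $s_0$ does not depend on $k$.

As $k\to\infty$, $\chi(t)\to e^{-st}$ uniformly in $s,t\ge0$. So the integral converges, uniformly in $s$, to $(\E e^{\theta Y'}-\E e^{\theta Y})/\theta$ with $\theta=\bar\theta-s$. At $\theta=0$ this is read as $\E Y'-\E Y$. The limit is continuous and positive on $[0,s_0]$, which covers the remaining values of $z$.
$\hfill\square$

\begin{theorem}\label{thm:noise}
Let $\varrho$ be monetary and convex, and differ from the mean on some bounded cost. Let $v$ be a scalar random variable independent of the $g_i$, and let $\Lambda,\sigma_0>0$. Suppose that $\varrho$ is LQ-preserving, with $Q=I$, at the noise vectors $w_{\bl}$ and $(\sigma v,w_{\bl})$ for all $\bl$ of scale $\Lambda$ and all $\sigma\in(0,\sigma_0]$. Then $v$ is Gaussian.
\end{theorem}

\emph{Proof:}
All these profiles are quadratic by Theorem~\ref{thm:actor}. Let $\beta$ and $\pi$ be given by Lemma~\ref{lem:gauss}. Put $\bar\Ent:=\int\Ent_\theta\,\pi(d\theta)$ and $Z_\xi:=\frac\Lambda4(\xi+g)^2$.

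\emph{Step 1: $\pi\ne\delta_0$.} Otherwise, \eqref{anchor} gives $\varrho(Z_\xi)\le c+\E Z_\xi$ with $c=\varrho(C_\Lambda)$. Let $Z$ be a bounded cost. Choose $\xi$ large, and then a high truncation $Z'$ of $Z_\xi$, so that $\E Z'\ge\E Z_\xi-1$ and
\[
\E[Z'\mid{\rm sign}\,g]=\E Z'+\Delta\,{\rm sign}\,g,\qquad\Delta\ge\|Z\|_\infty.
\]
A centered variable bounded by $\Delta$ lies below $\Delta\,{\rm sign}\,g$ in the convex order. So Lemma~\ref{lem:cx} applies to the costs $Z-\E Z+\E Z'$ and $Z'$, and gives $\varrho(Z)\le\E Z+c+1$. This holds for every bounded cost. By convexity, $\varrho(Z)\le\varrho(tZ)/t\le\E Z+(c+1)/t$ for $t\ge1$. Hence $\varrho=\E$ on bounded costs, contrary to the hypothesis. It follows that $\pi\ne\delta_0$ and $\beta(\Lambda/4)>1$.

\emph{Step 2: $\E e^{\theta v^2}<\infty$ for some $\theta>0$.} Suppose not, and fix $\eta>0$. For arbitrarily large $\xi$,
\[
\Prob(\sigma_0^2v^2\ge\Lambda\xi^2)\ge e^{-\eta^2\xi^2/2}\ge\Prob(|g|>\eta\xi),
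\]
so that $\Lambda\xi^21_{\{|g|>\eta\xi\}}\st\sigma_0^2v^2$. We also have, pointwise,
\[
Z_\xi\le\tfrac\Lambda4(1+\eta)^2\xi^2+\tfrac12\Lambda\xi^21_{\{|g|>\eta\xi\}}+\tfrac12\Lambda g^2.
\]
For these $\xi$, convexity gives
\begin{align*}
\varrho(C_\Lambda+Z_\xi)\le{}&\tfrac\Lambda4(1+\eta)^2\xi^2+\tfrac12\varrho(C_\Lambda+\sigma_0^2v^2)\\
&+\tfrac12\varrho(C_\Lambda+\Lambda g^2).
\end{align*}
The last two terms are finite constants. So $\beta(\Lambda/4)\le(1+\eta)^2$ for every $\eta>0$, contradicting Step~1.

\emph{Step 3: the mixture formula extends to the new channel.} Take $\sigma$ so small that $Y:=(y+\sigma v)^2$ satisfies $\E e^{Y/\Lambda}<\infty$ for every $y\in\R$. Fix $y$. The functional $\tilde\varrho(Z):=\varrho(Y+Z)-\varrho(Y)$, with $Z$ independent of $Y$, is monetary and satisfies the hypothesis of Lemma~\ref{lem:gauss}. The tail comparison used for~\eqref{dom} gives $Y\st c'+N_\Lambda(1)$ for some $c'$. By~\eqref{slopes}, $\tilde\varrho-\varrho$ is then bounded on the Gaussian costs of scale $\Lambda$. So the two functionals have the same $\beta$, and hence the same $\pi$. Thus, for every independent Gaussian cost $Z$ of scale less than $\Lambda$,
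\begin{equation}\label{withY}
\varrho(Y+C_\Lambda+Z)=\varrho(C_\Lambda)+\Psi+\bar\Ent(Z),
\end{equation}
where $\Psi:=\varrho(Y+C_\Lambda)-\varrho(C_\Lambda)$. We claim that $\Psi=\bar\Ent(Y)$.

Consider the closed span of $1$ and the functions $e_\lambda$, $0<\lambda<\Lambda/2$, in the continuous functions on $[-\infty,1/\Lambda]$. It separates points. It is an algebra, because $(\lambda-\lambda')e_\lambda e_{\lambda'}=\lambda e_\lambda-\lambda'e_{\lambda'}$ and squares are limits of such products. By the Stone--Weierstrass theorem, it contains $\theta\mapsto\Ent_\theta(Y)$. Fix $\epsilon>0$, take an approximating linear combination, and separate its positive and negative coefficients. By~\eqref{cgf}, we obtain independent costs $U,U'$ with
\[
|\Ent_\theta(Y+U)-\Ent_\theta(U')|<\epsilon\quad\text{on }[-\infty,1/\Lambda].
\]
Each of $U,U'$ is a constant plus a finite sum of variables $N_{\lambda_j}(s_j)$ with $\lambda_j<\Lambda/2$. Lemma~\ref{lem:catalyst} with $\bar\theta=1/\Lambda$ gives, for large $k$,
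\[
Y+U+\Gamma_k\st U'+\epsilon+\Gamma_k\st Y+U+2\epsilon+\Gamma_k.
\]
Here $\Gamma_k$ is a sum of $2k+2$ copies of $C_{\Lambda/2}$. Add $C_\Lambda+\sum_jC_{\lambda_j}$ to all three terms, so that \eqref{anchor} and \eqref{withY} apply to them. After cancellation, $|\Psi+\bar\Ent(U)-\bar\Ent(U')|\le\epsilon$. Therefore $|\Psi-\bar\Ent(Y)|\le2\epsilon$, which proves the claim.

\emph{Step 4: cumulants.} Since $\Psi$ is quadratic in $y$, the map $q\mapsto\bar\Ent(qv+\sigma^2v^2)$ is quadratic for all small $\sigma$. A pointwise limit of quadratics is quadratic, so letting $\sigma\downarrow0$ shows that $q\mapsto\bar\Ent(qv)$ is quadratic. For small $|q|$,
\[
\bar\Ent(qv)=\sum_{j\ge1}\frac{\kappa_jq^j}{j!}\int\theta^{j-1}\pi(d\theta),
\]
where $\kappa_j$ are the cumulants of $v$. All the integrals are positive by Step~1. Hence $\kappa_j=0$ for $j\ge3$, and $v$ is Gaussian.
$\hfill\square$

\section{Example}

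This section shows that the loss of structure can cost feasibility as well as optimality. Call a policy an \emph{affine actor} if $u_t=-K_tx_t+b_t$, where $(K_t,b_t)$ is determined by $\mathcal F_{t-1}$ and by randomness independent of the process noise. This class allows the exploration noise and the running gain updates of~\cite[Algorithm~1]{li}. It also contains every linear controller with memory.

\begin{theorem}\label{thm:infeasible}
Let $\varrho$ be monetary and differ from the mean on some bounded cost. There is an instance of~\eqref{problem} with $n=3$, $m=1$, $Q=I$, stable $A$ and bounded noise that satisfies Assumptions~\ref{ass:plant} and~\ref{ass:pair}, and on which every affine actor has $\J_c>\iota$.
\end{theorem}

\emph{Proof:}
Take $v$ from Corollary~\ref{cor:mean}, and put
\[
G(\xi,u):=u^2+\varrho\big((\xi+u+v)^2\big).
\]
This function is continuous because $\varrho$ is monetary and $v$ is bounded. There is $\tau>0$ such that no affine function of $\xi$ minimizes $G(\xi,\cdot)$ for all $|\xi|\le\tau$. Otherwise, consider such functions for $\tau=1,2,\dots$. Their values at $0$ and $1$ are bounded, since minimizers satisfy $u^2\le G(\xi,0)$. A subsequence would converge to an affine minimizer on $\R$, contradicting Theorem~\ref{thm:actor}.

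Let $\xi$ be uniform on $[-\tau,\tau]$, and define
\[
\gamma_0:=\E\min_uG(\xi,u),\qquad\gamma_1:=\min_{\kappa,\zeta\in\R}\E\,G(\xi,\kappa\xi+\zeta).
\]
The second minimum is attained because $G\ge u^2$. By continuity and the choice of $\tau$, we have $\gamma_1>\gamma_0$.

Let $v_t$ be copies of $v$ and $\xi_t,\xi_t'$ copies of $\xi$, all independent. For $0<\epsilon<1/(3\tau)$, take $R=1$ and
\[
A=\begin{bmatrix}0&0&1/\epsilon\\0&0&0\\0&0&0\end{bmatrix},\quad B=\begin{bmatrix}1\\1\\0\end{bmatrix},\quad w_t=\begin{bmatrix}v_t\\\epsilon\xi_t'\\\epsilon\xi_{t+1}\end{bmatrix}.
\]
For $t\ge1$,
\[
\|x_{t+1}\|^2=(\xi_t+u_t+v_t)^2+(u_t+\epsilon\xi_t')^2+\epsilon^2\xi_{t+1}^2.
\]
This differs from $(\xi_t+u_t+v_t)^2+u_t^2$ by at most $\delta(1+u_t^2)$, where $\delta:=3\epsilon\tau<1$. Since $\varrho$ is monetary,
\[
|f(y_t)-G(\xi_t,u_t)|\le\delta\big(1+G(\xi_t,u_t)\big).
\]

The third state reveals $\xi_t$. Let $u_t$ be the smallest minimizer of $G(\xi_t,\cdot)$. This is a Borel stationary feedback with bounded trajectories, and it has $\J_c\le(1+\delta)\gamma_0+\delta$. An affine actor has $u_t=\kappa_t\xi_t+\zeta_t$ with $(\kappa_t,\zeta_t)$ independent of $\xi_t$. So it has $\E f(y_t)\ge(1-\delta)\gamma_1-\delta$ for every $t\ge1$. For small $\epsilon$, we can choose $\iota$ strictly between these two bounds.
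$\hfill\square$

\begin{remark}
Theorem~\ref{thm:infeasible} covers value-at-risk and CVaR at every level in $(0,1)$, and $\Ent_\theta$ for every $\theta\ne0$. On this instance, the expected cumulative constraint violation of an affine actor grows linearly, whatever critic, stepsizes and dual update it uses.
\end{remark}

\section{Conclusion}

We determined which one-step risk constraints preserve the structure on which actor--critic learning for the LQR depends. When the noise law is unrestricted, only the mean and the predictive variance keep the optimal policy affine or admit an exact finite-dimensional linear critic. Under Gaussian noise, the monetary choices are the mixtures of exponential criteria, and the convex ones other than the mean fail once a non-Gaussian channel is added. A monetary constraint under general noise therefore requires a nonlinear actor and an approximate critic. Our results concern full state observation, and the corresponding classification under partial observation remains open.

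\end{document}
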